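# Agnostic Reinforcement Learning with a Single Low-Rank Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Mansour, Mohri, Sekhari and Sridharan (2021) showed that an $\varepsilon$-optimal member of a policy class $\Pi$ can be found from $\widetilde O(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ episodes, provided that *every* policy in $\Pi$ induces a transition matrix of rank at most $d$. Here $H$ is the horizon and $K$ is the number of actions. We show that the rank condition is needed only for the policy one competes against. In an arbitrary MDP, with ordinary episodic access, our algorithm comes within $\varepsilon$ of the best policy of rank at most $d$ in $\Pi$, without being told which policies have low rank. Up to $2^{O(d)}$ and logarithmic factors, it uses $(H/d)^{2d+2}K^{2d+4}\log|\Pi|/\varepsilon^2$ episodes. We also prove that under this weaker assumption, any learner that fixes its exploration in advance, as the earlier algorithm does, needs $\Omega(2^H)$ episodes even for $d=1$.

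## 1 Introduction

Most guarantees for reinforcement learning with rich observations require a function class that contains the true model, representation or value function. Agnostic policy search drops this requirement. The learner receives a class $\Pi$ and tries to do as well as its best member. Without further structure, the available methods test the policies one at a time or pay $K^H$ for importance sampling (Kearns et al., 1999).

Dann et al. (2021) avoid both costs when all policies in $\Pi$ induce transition matrices of rank at most $d$. The expected rewards of such a policy obey a linear recurrence. Their algorithm estimates the first $3d$ of these rewards, extrapolates to the horizon, and returns the policy with the highest prediction.

This guarantee depends on policies that the learner has no interest in. A good controller may keep a system within a few regimes, while a poor one lets errors accumulate over many steps. The extrapolation can then overestimate the poor policy, and a single overestimate can ruin the output. Enlarging $\Pi$ can thus destroy the guarantee. Checking each prediction by running its policy would bring back a cost linear in $|\Pi|$. Can we compete with one low-rank policy, at a cost logarithmic in $|\Pi|$, while assuming nothing about the others?

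**Our Contributions:**

- We answer this question positively (Theorem 1). The algorithm needs no resets and no coverage assumption, and it allows stochastic policies. Its main tool is a test that removes many false predictions at once. Despite the weaker assumption, the exponents $4d$ and $3d$ of $H$ and $K$ become $2d+2$ and $2d+4$.
- We show that adaptive exploration is necessary under the weaker assumption. On a family where our algorithm uses polynomially many episodes, every non-adaptive learner needs $\Omega(2^H)$ (Theorem 2).
- We give a guarantee that adapts to the unknown rank and eigenvalues of the comparator alone (Theorem 3). For deterministic policies, and at a slower rate, it even suffices that the comparator has low rank on the observations that it reaches itself (Theorem 4).

## 2 Problem Setup

The MDP has a finite observation space $\mathcal X$ of arbitrary size, $K\ge2$ actions and horizon $H$. An episode starts at $x_1\sim\mu$. At step $h$ the learner plays $a_h$, receives a reward $r_h\in[0,1]$ with conditional mean $r(x_h,a_h)$, and moves to $x_{h+1}\sim T(\cdot\mid x_h,a_h)$. The learner knows none of $\mu,T,r$. As in Dann et al. (2021), $T$ and $r$ do not depend on $h$.

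The learner is given a finite class $\Pi$ of policies $\pi:\mathcal X\to\Delta([K])$. We treat distributions as row vectors and write

$$T^\pi(x,x')=\sum_a\pi(a\mid x)T(x'\mid x,a),\qquad r^\pi(x)=\sum_a\pi(a\mid x)r(x,a).$$

The expected reward at step $h$ is $R^\pi_h=\mu(T^\pi)^{h-1}r^\pi$, and the value is $V^\pi=\sum_{h=1}^HR_h^\pi$. The *rank* of $\pi$ is the rank of $T^\pi$. We list the nonzero eigenvalues of $T^\pi$ with multiplicity, in order of decreasing modulus, as $\lambda^\pi_1=1,\lambda_2^\pi,\dots$, and pad the list with zeros.

**Assumption 1 (One low-rank policy).** The set $\Pi_d=\{\pi\in\Pi:\operatorname{rank}T^\pi\le d\}$ is nonempty.

**Learning objective.** The learner does not know $\Pi_d$ and must return $\widehat\pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi_d}V^\pi-\varepsilon$. Dann et al. (2021) treat the case $\Pi_d=\Pi$. Our objective equals theirs as soon as one best policy of $\Pi$ has rank at most $d$.

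We take $\varepsilon\in(0,H]$ and $H\ge d+3$. For shorter horizons, plain importance sampling already has weights at most $K^{d+2}$. The notation $\widetilde O$ hides a fixed polynomial in $d$, $\log(HK)$, $\log(H/\varepsilon)$, $\log(1/\delta)$ and $\log\log(3|\Pi|)$. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

## 3 Related work

The closest work is Dann et al. (2021), whose Theorem 1 is, to our knowledge, the best published bound under their assumption. We take from it the use of the Cayley–Hamilton theorem to extrapolate rewards. Our lower bound also borrows their random labelling of hidden states. Their own lower bound shows that a factor $(H/d)^{\Omega(d)}$ is unavoidable, and it applies to our setting too.

Polynomial dependence on the rank is possible when the whole MDP has low rank and a realizable model class is given (Agarwal et al., 2020; Huang and Cheng, 2026). Jia et al. (2023) and Li et al. (2026) allow arbitrary dynamics but restrict the spanning capacity of $\Pi$. Krishnamurthy et al. (2025) and Li (2026) study policy search with resets. None of these results covers an arbitrary class under Assumption 1 with episodic access.

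Several of our tools have precedents. Running one candidate to eliminate many others is the principle of OLIVE (Jiang et al., 2017). Low-rank matrices indexed by pasts and futures underlie the learning of weighted automata (Beimel et al., 2000). Controlling importance weights through a distribution over surviving policies is familiar from contextual bandits (Dudík et al., 2011). What is new here is that each candidate's rank is itself put to a test, so that an audit makes progress whether the observed matrices have low rank or not.

## 4 Upper bound

Our algorithm pairs each policy with every possible recurrence, up to a fine discretization. Each pair predicts a value. The algorithm discards a pair when its prediction is no better than a value already achieved, or when the data contradict its recurrence or its rank.

**Theorem 1 (Main Theorem).** *Let $\delta\in(0,1)$ and suppose that Assumption 1 holds. Algorithm 1, run with $\Gamma=\binom H{d+1}$, uses at most*

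$$\widetilde O\left(\binom H{d+1}^2\frac{K^4(K+1)^{2d}\log(2|\Pi|/\delta)}{\varepsilon^2}\right)$$

*episodes. With probability at least $1-\delta$, it returns $\widehat\pi\in\Pi$ with*

$$V^{\widehat\pi}\ge\max_{\pi\in\Pi_d}V^\pi-\varepsilon .$$

The table compares the two bounds, omitting $2^{O(d)}$, logarithms and the common factor $\log|\Pi|/\varepsilon^2$.

| | Rank condition on | Episodes |
|---|---|---|
| Dann et al. (2021) | every policy in $\Pi$ | $(H/d)^{4d}K^{3d}$ |
| Theorem 1 | the comparator only | $(H/d)^{2d+2}K^{2d+4}$ |

Our exponent of $H$ is the same at $d=1$ and smaller for $d\ge2$. Our exponent of $K$ is larger for $d\le3$ and smaller for $d\ge5$.

**Candidates.** Fix $\Gamma\ge H$. For a monic polynomial $p$ of degree $d+1$, define $u_p$ and $c_p$ by division with remainder:

$$1+z+\dots+z^{H-1}=z\,p(z)\,u_p(z)+c_p(z),\qquad \deg c_p\le d+1. \tag{1}$$

Let $\mathcal P$ be the set of real polynomials $p(z)=z\prod_{k=1}^d(z-\lambda_k)$ with all $|\lambda_k|\le1$ and $\|u_p\|_1\le\Gamma$. Let $\mathcal P_\xi$ be a maximal $\xi$-separated subset of $\mathcal P$ in $\|\cdot\|_1$. A *candidate* is a pair $f=(\pi_f,p_f)$ in $\mathcal F=\Pi\times\mathcal P_\xi$. Its *claim*, *residual* and *test function* are

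$$U_f=\mu\,c_{p_f}(T^{\pi_f})\,r^{\pi_f},\qquad e_f=\mu\,p_f(T^{\pi_f}),\qquad y_f=u_{p_f}(T^{\pi_f})\,r^{\pi_f}.$$

The claim is a known linear combination of $R^{\pi_f}_1,\dots,R^{\pi_f}_{d+2}$, so it is cheap to estimate. We call $f$ *inflated* if $U_f>V^{\pi_f}+\varepsilon/4$.

**Lemma 1 (Extrapolation).** *Every candidate satisfies $V^{\pi_f}-U_f=e_fT^{\pi_f}y_f$. If $\pi$ has rank at most $d$, then $p(z)=z\prod_{k=1}^d(z-\lambda_k^\pi)$ is real, $p(T^\pi)=0$, and*

$$\|u_p\|_1\le\min\Big\{\binom H{d+1},\ H^2\prod_{k=2}^d\sum_{h=0}^{H-1}|\lambda_k^\pi|^h\Big\}. \tag{2}$$

Fix a comparator $\pi^\star\in\Pi_d$ for which the right side of (2) is at most $\Gamma$. Let $f^\star$ pair $\pi^\star$ with a member of $\mathcal P_\xi$ within distance $\xi$ of this polynomial. Then $\|e_{f^\star}\|_1\le\xi$.

**Probes.** Put $D=d+1$, $W=K(K+1)^d$ and $\gamma=\varepsilon/(4KW\Gamma)$. A *probe with roll-out $f'$* is the following episode. Draw $j\in[D]$ with probability $\binom d{j-1}K^j/W$. Play uniformly at steps $1,\dots,j+1$, and follow $\pi_{f'}$ afterwards. Write $(\bar x,\bar a)=(x_{j+1},a_{j+1})$ and

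$$w_f=\frac{[z^j]p_f}{\binom d{j-1}}\prod_{h\le j}\pi_f(a_h\mid x_h),\qquad Y=\frac1\Gamma\sum_{h=0}^{H-d-3}\big([z^h]u_{p_{f'}}\big)\,r_{j+2+h},$$

where $[z^h]$ extracts a coefficient. Both quantities lie in $[-1,1]$, and $w_f$ can be computed for every $f$ from the same probe.

Let $S\subseteq\mathcal F$ be the surviving set and $q$ the uniform distribution on it. Viewing $\pi_g(x)$ as a column vector in $\mathbb R^K$, define

$$\Sigma(x)=\mathbb E_{g\sim q}\big[\pi_g(x)\pi_g(x)^\top\big],\qquad k_{f,g}(x)=\pi_f(x)^\top\Sigma(x)^+\pi_g(x),$$

where $\Sigma^+$ is the pseudoinverse. The coefficients $k_{f,g}$ express the action distribution of $f$ through those of all survivors. Let $k^B_{f,g}$ be $k_{f,g}$ clipped to $[-B,B]$. Our statistic is

$$Z_B(f,g)=w_f\,k^B_{f,g}(\bar x)\,\pi_g(\bar a\mid\bar x)\,Y .$$

It involves three candidates: $f$ weights the past, $g$ makes one transition, and $f'$ generates the future.

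**Lemma 2 (Probe identities).** *Let $f,g\in S$ and $B\in[1,\infty]$. Under a probe with roll-out $f'$, the mean of $Z_B(f,g)$ is*

$$G_B(f,g,f')=\frac1{KW\Gamma}\sum_x e_f(x)\,k^B_{f,g}(x)\,(T^{\pi_g}y_{f'})(x), \tag{3}$$

*and*

$$\mathbb E_{g\sim q}\,G_\infty(f,g,f)=\frac{V^{\pi_f}-U_f}{KW\Gamma}. \tag{4}$$

*There are numbers $v(f,g)\ge0$, independent of $f'$ and $B$, with $\mathbb E_{f,g\sim q}\,v(f,g)\le1$, such that $\mathbb E Z_B(f,g)^2\le v(f,g)$ and $|G_B-G_\infty|\le v(f,g)/B$. If $B\ge|S|$, then $G_B=G_\infty$.*

These identities suggest two tests. By (3), $G_B$ nearly vanishes when $f=f^\star$. When $g=f^\star$, it has rank at most $d$ as a matrix in $(f,f')$. By (4), inflated candidates create large diagonal entries in these matrices. If the off-diagonal entries are large too, they refute many candidates $f$. If they are small, the matrices have high rank, which refutes many candidates $g$.

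The large entries may be rare and strong, or common and weak. The algorithm therefore draws a scale at random, with probability inversely proportional to its cost. Appendix A.1 gives the parameters $I,\kappa,\xi,\tau,J,\beta,L,n_0$ and the set $\mathcal B$ of clipping levels.

> **Algorithm 1: Policy search by elimination.** Input: $\Pi,d,\Gamma,\varepsilon,\delta$.
>
> 1. Collect $n_0$ episodes with uniform actions. For $h\le d+2$, estimate $R_h^\pi$ by the average of $r_h\prod_{h'\le h}K\pi(a_{h'}\mid x_{h'})$. Substitute these estimates into the claims to obtain $\widehat U_f$.
> 2. Set $S=\mathcal F$. Run $J$ rounds, stopping if $S$ becomes empty. In each round, independently of the past, choose at most one of the following steps.
>    - *Evaluation*, with probability $\gamma^2$. Draw $g\sim q$ and let $\widehat V$ be the average return of $\lceil2L/\gamma^2\rceil$ episodes of $\pi_g$. Remove every $f$ with $\widehat U_f\le\widehat V+\varepsilon/2$.
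>    - *Audit at scale $(i,l)$*, with probability $4^{-i}2^{-l}$, for each $(i,l)\in[I]^2$ with $4^i2^l\le1024I^2/\gamma^2$.
>
>    Also stop if the next step would take this loop above $4000JD^3LI^2$ episodes.
> 3. Return the evaluated policy with the largest $\widehat V$, or any policy if none was evaluated.

> **Algorithm 2: Audit at scale $(i,l)$.**
>
> 1. Set $N=4D2^l$ and $m=400D^2L4^i$. Draw $f_1,\dots,f_N$ independently from $q$. For each $t\in[N]$, collect a batch of $m$ probes with roll-out $f_t$.
> 2. For $f,g\in S$ and $B\in\mathcal B$, let $\widehat G_B(f,g,t)$ and $\widehat v$ be the averages of $Z_B(f,g)$ and $Z_B(f,g)^2$ over batch $t$. Set $\Delta_B(f,g,t)=\sqrt{2\widehat vL/m}+7BL/m$.
> 3. *Zero test.* Call $g$ a *witness* against $f$ in batch $t$ if $|\widehat G_B(f,g,t)|>\Delta_B(f,g,t)$ for some $B$. The candidate $f$ fails on batch $t$ if its witnesses there have $q$-mass above $\tau$.
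> 4. *Rank test.* The candidate $g$ fails if no matrix of rank at most $d$, with rows $(s,B)\in[N]\times\mathcal B$ and columns $t\in[N]$, has each entry within $\Delta_B(f_s,g,t)$ of $\widehat G_B(f_s,g,t)$.
> 5. Remove all candidates that fail either test.

**Lemma 3 (Soundness).** *If $f^\star\in S$, an audit removes $f^\star$ with probability at most $\delta/(5J)$.*

**Lemma 4 (Progress).** *Suppose that at least half of $S$ is inflated. Then at some scale $(i,l)$ allowed by Algorithm 1, the audit removes in expectation at least a fraction $4^i2^l\kappa$ of $S$, where $\kappa=\gamma^2/(2^{19}DI^4)$.*

Lemma 4 makes no assumption on the MDP. When fewer than half of the survivors are inflated, evaluation makes progress instead. Thus $S$ empties after about $\kappa^{-1}\log|\mathcal F|$ rounds. By Lemma 3, $f^\star$ is removed by an evaluation, and this happens only once a policy nearly as good as $\pi^\star$ has been found. The proofs are in Appendix A.

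## 5 Lower Bound

Call a learner *non-adaptive* if it chooses the behavior policies for all its episodes before seeing any data. These policies may be randomized and may depend on $\Pi$ and on the history within an episode. The algorithm of Dann et al. (2021) is non-adaptive. No such learner is efficient under Assumption 1.

**Theorem 2 (Lower bound).** *For every $H\ge4$ there are a class $\Pi$ of $2^{H^2}$ deterministic policies and a family of two-action MDPs with the following properties. Each MDP has an optimal policy that lies in $\Pi$ and has rank one. Any non-adaptive learner that returns a $\frac14$-optimal policy with probability at least $\frac34$ in each of these MDPs uses more than $2^H/25$ episodes. This holds even if its output may lie outside $\Pi$.*

On this family, Theorem 1 gives $\widetilde O(H^6)$ episodes. In the construction, the optimal policy has a twin of rank $H-1$ that earns the same rewards until the last step. Telling the two apart requires following one of them for almost a whole episode, and a non-adaptive learner does not know which pair to follow. The proof is in Appendix C.

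## 6 Adaptive algorithms

### 6.1 Adaptivity to the comparator's rank and eigenspectrum

Let $d_\pi$ be the rank of $\pi$, and let $\Gamma_\pi$ be the right side of (2) with $d=d_\pi$.

**Theorem 3 (Adaptive upper bound).** *There is an algorithm that takes $\Pi,H,\delta$ and a budget $n$, uses at most $n$ episodes, and has the following guarantee in every MDP. With probability at least $1-\delta$, for all $\pi\in\Pi$ with $d_\pi\le H-3$,*

$$V^{\widehat\pi}\ge V^\pi-\Lambda\,K^2(K+1)^{d_\pi}\,\Gamma_\pi\sqrt{\frac{\log(2|\Pi|/\delta)}n},$$

*where $\Lambda$ is a fixed polynomial in $\log(2n/\delta)$ and $\log\log(3|\Pi|)$.*

The adaptive bound of Dann et al. (2021, Theorem 3) contains the square of the product in (2), maximized over the class. Here the product appears to the first power, and only for the comparator. For example, if $|\lambda_2^\pi|\le1-\rho$, then $\Gamma_\pi\le H^2\rho^{1-d_\pi}$, however slowly the other policies mix.

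### 6.2 Rank on the comparator's own observations

The rank of $T^\pi$ depends on rows that $\pi$ may never visit. Let $\mathcal X^\pi$ be the set of observations reachable from $\mu$ under $\pi$ in any number of steps. Call the rank of $T^\pi$ restricted to $\mathcal X^\pi$ the *on-policy rank* of $\pi$.

**Theorem 4 (On-policy rank).** *Suppose that the policies in $\Pi$ are deterministic. There is an algorithm that uses*

$$\widetilde O\left(\Big(\frac{K^2(K+1)^d}{\varepsilon}\binom H{d+1}\Big)^{12}\log(2|\Pi|/\delta)\right)$$

*episodes and, with probability at least $1-\delta$, returns $\widehat\pi\in\Pi$ with $V^{\widehat\pi}\ge V^\pi-\varepsilon$ for every $\pi\in\Pi$ of on-policy rank at most $d$.*

This rate is much slower than that of Theorem 1, but it constrains nothing outside the comparator's own Markov chain. Both theorems are proved in Appendix B.

## 7 Conclusion

Agnostic policy search with logarithmic dependence on $|\Pi|$ needs a rank condition on only one policy, provided that exploration is adaptive. Our results are statistical: like the algorithm of Dann et al. (2021), ours enumerates $\Pi$. We do not claim that the exponent of $K$ is optimal, and we leave open whether the rate of Theorem 1 can be attained under the assumption of Theorem 4.

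## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021. arXiv:2106.11519.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
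- R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025. arXiv:2504.05405.
- Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

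## Appendix A: Missing proofs from Section 4

### A.1 Parameters and concentration inequalities

Since $\varepsilon\le H\le\Gamma$, we have $\gamma\le1/4$. Define, in this order,

$$I=\lceil4\log_2(16/\gamma)\rceil,\quad \kappa=\frac{\gamma^2}{2^{19}DI^4},\quad \xi=\frac{4^{-I}}{400D^2},\quad \bar N=4D2^I,\quad \tau=\frac\kappa{\bar N^2},$$

$$\mathcal B=\{1,2,4,\dots,2^{\lceil\log_2|\mathcal F|\rceil}\},\quad J=\Big\lceil\frac1\kappa\log\frac{5|\mathcal F|}\delta\Big\rceil,\quad \beta=\frac{\delta\tau}{10J\bar N^2},$$

$$L=\Big\lceil\log\frac{4|\mathcal B|}\beta\Big\rceil,\qquad n_0=\Big\lceil\frac{12}{\gamma^2}\log\frac{10(d+2)|\Pi|}\delta\Big\rceil .$$

We have $I\ge\max\{16,d\}$, so $2^{I/2}\ge I^2$. Also $2^{I/2}\ge256/\gamma^2$. Hence

$$2^I\ge256I^2/\gamma^2. \tag{5}$$

The $d$ free coefficients of $p\in\mathcal P$ lie in an $\ell_1$ ball of radius $2^d$. A volume comparison gives $|\mathcal P_\xi|\le(1+2^{d+1}/\xi)^d$. Therefore

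$$\log|\mathcal F|\le\log|\Pi|+O(dI),\qquad L=O\big(I+\log(1/\delta)+\log\log(3|\Pi|)\big).$$

The probabilities of the steps in Algorithm 1 sum to at most $\gamma^2+1/3<1$.

Besides the inequalities of Hoeffding and Bernstein, we use two facts.

**Fact 1** (Audibert et al., 2009, Theorem 1). *Let $X_1,\dots,X_m$ be i.i.d. with values in an interval of length $b$. Let $\bar X$ be their average and $\widehat\sigma^2=\frac1m\sum_k(X_k-\bar X)^2$. For $x>0$, with probability at least $1-3e^{-x}$,*
$$|\bar X-\mathbb EX_1|\le\sqrt{2\widehat\sigma^2x/m}+3bx/m .$$

**Fact 2.** *If $X$ is a sum of independent variables in $[0,b]$, then $\Pr(X\ge2\mathbb EX+bx)\le e^{-x}$.*

Fact 2 follows from Markov's inequality, since $e^y\le1+2y$ on $[0,1]$ gives $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$.

### A.2 Proof of Lemma 1

For the first claim, substitute $T^{\pi_f}$ in (1), and multiply by $\mu$ on the left and $r^{\pi_f}$ on the right.

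Now write $T^\pi=PQ$ with inner dimension $d$. The matrices $PQ$ and $QP$ have the same nonzero eigenvalues with the same multiplicities. So $\chi(z)=\prod_{k\le d}(z-\lambda^\pi_k)$ is the characteristic polynomial of the real matrix $QP$. By Cayley–Hamilton, $p(T^\pi)=P\chi(QP)Q=0$. As $T^\pi$ is stochastic, all $|\lambda_k^\pi|\le1$.

For large $|z|$, we have $1/(zp(z))=z^{-d-2}\sum_{b\ge0}\eta_bz^{-b}$, where $\eta_b$ is the sum of all monomials of degree $b$ in $\lambda_1^\pi,\dots,\lambda_d^\pi$. The quotient of $z^h$ by $zp(z)$ is therefore zero for $h<d+2$. Otherwise its norm is

$$\sum_{b\le h-d-2}|\eta_b|\le\min\Big\{\binom{h-2}d,\ \prod_{k=1}^d\sum_{b=0}^{H-1}|\lambda_k^\pi|^b\Big\}.$$

Summing over $h\le H-1$ and using $\lambda_1^\pi=1$ gives (2). ∎

### A.3 Proof of Lemma 2

Given $j$, a change of measure shows that

$$\mathbb E\Big[\mathbb 1\{\bar x=x\}\prod_{h\le j}\pi_f(a_h\mid x_h)\Bigm| j\Big]=K^{-j}\big(\mu(T^{\pi_f})^j\big)(x).$$

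Averaging over $j$ gives $\mathbb E[w_f\mathbb 1\{\bar x=x\}]=e_f(x)/W$. Given $j$ and the history up to $x_{j+2}$, the mean of $Y$ is $y_{f'}(x_{j+2})/\Gamma$. Since $\bar a$ is uniform, the mean of $\pi_g(\bar a\mid\bar x)Y$ given $j$ and the history up to $\bar x$ is $(T^{\pi_g}y_{f'})(\bar x)/(K\Gamma)$. This proves (3).

For $f\in S$, the vector $\pi_f(x)$ lies in the range of $\Sigma(x)$. Hence

$$\mathbb E_{g\sim q}[k_{f,g}(x)\pi_g(x)]=\Sigma(x)\Sigma(x)^+\pi_f(x)=\pi_f(x).$$

Row $x$ of $T^\pi$ is linear in $\pi(x)$, so (3) and Lemma 1 give (4).

The law of $\bar x$ does not depend on the roll-out. Set $v(f,g)=\frac1K\mathbb E\,k_{f,g}(\bar x)^2$. For each $x$,

$$\mathbb E_g\,k_{f,g}(x)^2=k_{f,f}(x),\qquad \mathbb E_f\,k_{f,f}(x)=\operatorname{tr}\big(\Sigma(x)^+\Sigma(x)\big)\le K .$$

Thus $\mathbb E_{f,g}\,v(f,g)\le1$. The factor $\pi_g(\bar a\mid\bar x)$ lies in $[0,1]$ and has mean $1/K$ given $\bar x$. This gives $\mathbb EZ_B^2\le v$. Together with $|k-k^B|\le k^2/B$, it also gives $|G_B-G_\infty|\le v/B$.

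Finally, the first identity in the last display implies $k_{f,g}^2\le|S|\,k_{f,f}$. Taking $g=f$ gives $k_{f,f}\le|S|$, and hence $|k_{f,g}|\le|S|$. ∎

### A.4 Proof of Lemma 3

Call a triple $(f,g,t)$ *accurate* if, for all $B\in\mathcal B$,

$$|\widehat G_B(f,g,t)-G_B(f,g,f_t)|\le\Delta_B(f,g,t)-\frac{BL}m \tag{6}$$

and

$$\Delta_B(f,g,t)\le2\sqrt{\frac{v(f,g)L}m}+\frac{9BL}m. \tag{7}$$

Condition on $f_1,\dots,f_N$. Fact 1 with $b=2B$ and $x=L$ gives (6), since $\widehat\sigma^2\le\widehat v$. Fact 2 gives $\widehat v\le2v(f,g)+B^2L/m$, which implies (7). So each fixed triple is inaccurate with probability at most $4|\mathcal B|e^{-L}\le\beta$.

*Zero test.* By (3) and $\|y_{f_t}\|_\infty\le\Gamma$, we have $|G_B(f^\star,g,f_t)|\le B\xi\le BL/m$. Thus $g$ can be a witness against $f^\star$ in batch $t$ only if $(f^\star,g,t)$ is inaccurate. The expected mass of such $g$ is at most $\beta$. By Markov's inequality, $f^\star$ fails on some batch with probability at most $N\beta/\tau$.

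*Rank test.* By (3), the matrix with entries $G_B(f_s,f^\star,f_t)$ factors through $T^{\pi^\star}$, so its rank is at most $d$. Hence $f^\star$ passes whenever all $N^2$ triples $(f_s,f^\star,t)$ are accurate.

The total failure probability is at most $N\beta/\tau+N^2\beta\le2\bar N^2\beta/\tau=\delta/(5J)$. ∎

### A.5 Proof of Lemma 4

**Step 1: choosing $i$.** Put

$$\sigma(f,g)=\sqrt{1+v(f,g)},\qquad \psi(f,g)=\frac{|G_\infty(f,g,f)|}{\sigma(f,g)}.$$

By Lemma 2, $\psi\le1$ and $\mathbb E_{f,g}\sigma^2\le2$. At most a quarter of $S$ has $\mathbb E_g\sigma(f,g)^2>8$. So at least a quarter of $S$ is inflated and has $\mathbb E_g\sigma(f,g)^2\le8$. For such $f$, identity (4) and Cauchy–Schwarz give

$$\frac{\gamma^2}8\le\mathbb E_g\,\psi(f,g)^2\le4^{-I}+\sum_{i=1}^I4^{1-i}\,q\{g:\psi(f,g)>2^{-i}\}.$$

Since $4^{-I}\le\gamma^2/16$, one term of the sum is at least $\gamma^2/(16I)$. By pigeonhole, there are $i\in[I]$ and $A\subseteq S$ with $q(A)\ge1/(4I)$ such that

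$$q\{g:\psi(f,g)>2^{-i}\}\ge\frac{4^i\gamma^2}{64I}\qquad\text{for all }f\in A.$$

Let $\alpha$ be the right side rounded up to a multiple of $1/|S|$. For each $f\in A$, choose $C_f\subseteq\{g:\psi(f,g)>2^{-i}\}$ with $q(C_f)=\alpha$. Put $C_f=\emptyset$ for $f\notin A$.

**Step 2: choosing $l$.** Let $\deg(g)=q\{f:g\in C_f\}$. Its mean is $\alpha q(A)\ge\alpha/(4I)$. So the candidates with $\deg(g)>\alpha/(8I)$ contribute at least $\alpha/(8I)$ to the mean. Group these candidates by the integer $l\ge1$ with $\deg(g)\in(2^{-l},2^{1-l}]$. Every nonempty group satisfies

$$\alpha2^l<16I. \tag{8}$$

This gives $4^i2^l<1024I^2/\gamma^2$, and then $l\le I$ by (5). Thus there are at most $I$ groups, and each corresponds to an allowed scale. One group $\mathcal G$ satisfies $2^{1-l}q(\mathcal G)\ge\alpha/(8I^2)$, so

$$q(\mathcal G)\ge\frac{\alpha2^l}{16I^2}\ge\frac{4^i2^l\gamma^2}{2^{10}I^3}. \tag{9}$$

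Run the audit at this scale, and let $\zeta$ be the expected fraction of $S$ that it removes.

**Step 3: when the rank test fails.** Call an index $s\in[N]$ *spoiled* if $f_s$ fails the zero test on some batch $t\ne s$. We claim that $g$ fails the rank test whenever the following hold:

- (a) $g\in C_{f_s}$ for at least $D$ indices $s$;
- (b) $g\notin C_{f_s}$ for every spoiled $s$;
- (c) for every unspoiled $s$ and every $t\ne s$, $g$ is not a witness against $f_s$ in batch $t$;
- (d) all triples $(f_s,g,t)$ are accurate.

Take $D$ indices from (a). By (b), none is spoiled. For each such $s$, write $\sigma_s=\sigma(f_s,g)$ and $\nu_s=2^{-i}\sigma_s$. Then $|G_\infty(f_s,g,f_s)|>\nu_s$.

Let $B_s$ be the least element of $\mathcal B$ that is at least $2^{i+1}\sigma_s$, or the largest element if there is none. In both cases $B_s\le2^{i+2}\sigma_s$. By Lemma 2, the clipping error is at most $\sigma_s^2/B_s\le\nu_s/2$ in the first case, and is zero in the second. So $|G_{B_s}(f_s,g,f_s)|>\nu_s/2$. By (7) and $L/m=4^{-i}/(400D^2)$, every $t$ satisfies

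$$\Delta_{B_s}(f_s,g,t)\le\nu_s\Big(\frac1{10D}+\frac9{100D^2}\Big)\le\frac{\nu_s}{4D}.$$

Consider any matrix within the tolerances of the rank test. Restrict it to the $D$ rows $(s,B_s)$ and the corresponding $D$ columns. By (6), the diagonal entry in row $s$ has absolute value greater than

$$\frac{\nu_s}2-\frac{\nu_s}{2D}=\frac{d\,\nu_s}{2D}.$$

By (c), each of the other $d$ entries in that row has absolute value at most $\nu_s/(2D)$. The submatrix is strictly diagonally dominant, so it has rank $D>d$. This proves the claim.

**Step 4: counting.** For $g\in\mathcal G$, the number of indices $s$ with $g\in C_{f_s}$ is binomial with mean at least $4D$. By Chebyshev's inequality, (a) holds with probability at least $1/2$.

The candidate $f_s$ has law $q$ and is independent of the other roll-outs and their batches. Hence $s$ is spoiled with probability at most $\zeta$. Each spoiled index excludes mass at most $\alpha$ in (b), so the expected mass violating (b) is at most $\alpha N\zeta$.

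By the definition of the zero test, the mass violating (c) is at most $N^2\tau\le\kappa$. The expected mass violating (d) is at most $N^2\beta\le\kappa$. Therefore

$$\zeta\ge\tfrac12q(\mathcal G)-\alpha N\zeta-2\kappa .$$

By (8), $\alpha N<64DI$. By (9), $2\kappa\le q(\mathcal G)/4$. It follows that

$$\zeta\ge\frac{q(\mathcal G)}{4\cdot65DI}\ge\frac{4^i2^l\gamma^2}{2^{12}\cdot65\,DI^4}\ge4^i2^l\kappa.\qquad∎$$

### A.6 Proof of Theorem 1

We prove the guarantee against $\pi^\star$ for any $\Gamma\ge H$ that bounds the right side of (2). We analyze the loop without its episode cap and exclude five events, each of probability at most $\delta/5$.

*1. An inaccurate claim.* Each importance sampling term lies in $[0,K^{d+2}]$ and has mean at most one, so its variance is at most $K^{d+2}$. Put $\eta=\varepsilon/(2^{d+4}\Gamma)$. By Bernstein's inequality, an estimate errs by more than $\eta$ with probability at most $2\exp(-n_0\eta^2/(3K^{d+2}))$. Since $4K\le(K+1)^2$, we have $K^{d+2}/\eta^2\le4/\gamma^2$. So all $(d+2)|\Pi|$ estimates have error at most $\eta$, except with probability $\delta/5$. By (1), $\|c_p\|_1\le H+2^d\Gamma\le2^{d+1}\Gamma$. Hence $|\widehat U_f-U_f|\le\varepsilon/8$ for all $f$. We condition on such estimates from now on.

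*2. An inaccurate evaluation.* Since $\gamma\le\varepsilon/(4H)$, Hoeffding's inequality shows that an evaluation errs by more than $\varepsilon/8$ with probability at most $2e^{-L}\le\beta$. There are at most $J$ evaluations, and $J\beta\le\delta/5$.

*3. An audit removes $f^\star$.* Apply Lemma 3 to each of the $J$ rounds.

*4. The set $S$ is nonempty after $J$ rounds.* We show that each round removes an expected fraction at least $\kappa$ of $S$. If at least half of $S$ is inflated, this follows from Lemma 4, because its scale is chosen with probability $4^{-i}2^{-l}$.

Otherwise, consider an evaluation of $g$. If $g$ is not inflated and the evaluation is accurate, then

$$\widehat U_g\le V^{\pi_g}+3\varepsilon/8\le\widehat V+\varepsilon/2,$$

so every $f$ with $\widehat U_f\le\widehat U_g$ is removed. For independent $f,g\sim q$, symmetry shows that with probability at least $1/8$ neither is inflated and $\widehat U_f\le\widehat U_g$. The evaluation is accurate with probability at least $1/2$. So the round removes an expected fraction at least $\gamma^2/16\ge\kappa$.

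After $J$ rounds, $\mathbb E|S|\le|\mathcal F|e^{-\kappa J}\le\delta/5$, which bounds the probability that $S$ is nonempty.

*5. The cap is reached.* Draw the types of all $J$ rounds in advance. An audit costs $Nm=1600D^3L4^i2^l$ episodes. The costs of the rounds are therefore independent, with mean at most $1700D^3LI^2$ and maximum at most $2^{21}D^3LI^2/\gamma^2$. By Fact 2 and $J\ge\kappa^{-1}\log(5/\delta)$, their sum is below $4000JD^3LI^2$, except with probability $\delta/5$.

Outside these events, $f^\star$ is removed by an evaluation with some estimate $\widehat V$. Lemma 1 gives $|V^{\pi^\star}-U_{f^\star}|\le\xi\Gamma\le\varepsilon/4$. Since $\widehat\pi$ has the largest estimate,

$$V^{\pi^\star}\le\widehat U_{f^\star}+\frac{3\varepsilon}8\le\widehat V+\frac{7\varepsilon}8\le V^{\widehat\pi}+\varepsilon .$$

The number of episodes is always at most

$$n_0+4000JD^3LI^2=O\left(d^4I^6L\cdot\frac{K^4(K+1)^{2d}\,\Gamma^2}{\varepsilon^2}\log\frac{5|\mathcal F|}\delta\right). \tag{10}$$

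Theorem 1 follows by taking $\Gamma=\binom H{d+1}$ and $\pi^\star\in\arg\max_{\pi\in\Pi_d}V^\pi$. ∎

## Appendix B: Adaptive upper bounds

### B.1 Proof of Theorem 3

We use hold-out selection, as Dann et al. (2021) do for unknown rank. Let $\ell=\lceil\log_2(2n)\rceil$. For each $d\le\min\{\ell,H-3\}$ and each $\Gamma\in\{2H,4H,\dots,2^\ell H\}$, run Algorithm 1 with confidence parameter $\delta/2$. Use the smallest $\varepsilon\in\{H,H/2,H/4,\dots\}$ for which the left side of (10) is at most $n/(2\ell^2)$, and skip the run if there is none.

Evaluate each output on $\lfloor n/(2\ell^2)\rfloor$ fresh episodes and return the best. If all runs are skipped, return any policy. By Hoeffding's inequality, with probability at least $1-\delta/2$ this selection loses $O(H\ell\sqrt{\log(2\ell/\delta)/n})$.

The right side in Theorem 3 is not random, so it suffices to treat a policy $\pi$ that maximizes it. Let $E$ be its error term. If $E\ge H$, there is nothing to prove. Otherwise $2^{d_\pi}\le n$ and $H\le\Gamma_\pi\le nH$. So the grid contains $d=d_\pi$ and some $\Gamma\in[\Gamma_\pi,2\Gamma_\pi]$.

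For this run, consider the value $\varepsilon\in(E/4,E/2]$ of the form $H2^{-a}$. It has

$$\gamma\ge\frac{\Lambda}{32}\sqrt{\frac{\log(2|\Pi|/\delta)}n},$$

so $d$ and $I$ are $O(\ell)$. For a large enough polynomial $\Lambda$, the bound (10) is then at most $n/(2\ell^2)$, and the selection loss is at most $E/2$. By Appendix A.6, the run returns a policy of value at least $V^\pi-E/2$ with probability at least $1-\delta/2$. ∎

### B.2 Proof of Theorem 4

Let $\pi^\star$ be the best policy of on-policy rank at most $d$, and take $\Gamma=\binom H{d+1}$. Lemma 1, applied to the chain on $\mathcal X^{\pi^\star}$, gives $p\in\mathcal P$ with $\mu\,p(T^{\pi^\star})=0$. So we still have a candidate $f^\star$ with $\|e_{f^\star}\|_1\le\xi$.

The rank test for $g$ may now use only prefixes that $g$ itself could have generated. We therefore assign each prefix to the first matching policy in a random list. A first-match assignment is also used by Li et al. (2026).

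Keep $\gamma$ and $n_0$, and set

$$M=\lceil400d/\gamma^2\rceil,\quad N=16dM,\quad \xi=\eta=M^{-2},\quad \kappa=\frac1{476dM},$$

$$J=\Big\lceil\frac1\kappa\log\frac{5|\mathcal F|}\delta\Big\rceil,\quad \beta=\frac\delta{14J},\quad L=\Big\lceil\log\frac{4MN^2}\beta\Big\rceil,\quad m=2LM^4 .$$

Run Algorithm 1 without a cap. Each round is now an evaluation or the following audit, with probability $1/2$ each.

**The audit.** Draw $f_1,\dots,f_N$ and $g_1,\dots,g_M$ independently from $q$. For each $t$, collect $m$ probes with roll-out $f_t$. Let $\chi_g$ indicate that the first $j+1$ actions of a probe agree with $\pi_g$. With $\mathbb E_t$ denoting expectation over a probe of batch $t$, define

$$F(f,t)=\mathbb E_t[w_f\chi_fY],\qquad F_b(f,g,t)=\mathbb E_t\Big[w_f\chi_f\,\chi_g\prod_{b'<b}(1-\chi_{g_{b'}})\,Y\Big]\quad(b\in[M]).$$

Let $\widehat F$ and $\widehat F_b$ be the batch averages.

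- Remove $f$ if $|\widehat F(f,t)|>2\eta$ for some $t$.
- Remove $g$ if it fails test $b$ for some $b$. Here $g$ fails test $b$ if no matrix of rank at most $d$ is entrywise within $\eta$ of $[\widehat F_b(f_s,g,t)]_{s,t}$.

Given the sampled candidates, Hoeffding's inequality shows that any $2MN^2$ fixed averages are all within $\eta$ of their means, except with probability $\beta$.

**Soundness.** For deterministic policies, $w_f\chi_f=w_f\pi_f(\bar a\mid\bar x)$. The computation in Appendix A.3 gives

$$F(f,t)=\frac{e_fT^{\pi_f}y_{f_t}}{KW\Gamma}. \tag{11}$$

In particular, $|F(f^\star,t)|\le\eta$. If $\chi_{f^\star}=1$, then $\bar x\in\mathcal X^{\pi^\star}$ and $\bar a$ is the action of $\pi^\star$. So each matrix $[F_b(f_s,f^\star,t)]_{s,t}$ factors through the restriction of $T^{\pi^\star}$ to $\mathcal X^{\pi^\star}$, and has rank at most $d$. Thus the audit removes $f^\star$ with probability at most $\beta$.

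**Progress.** Suppose that at least half of $S$ is inflated, and let $\zeta$ be the expected fraction removed. Let $\mathcal E$ be the event that some $g_b$ fails test $b$, or that $|\widehat F(f_s,t)|>2\eta$ for some $s\ne t$. Each $g_b$ is independent of the data defining test $b$, and each $f_s$ is independent of the other batches. Hence $\Pr(\mathcal E)\le(M+N)\zeta$. We will show that $\Pr(\mathcal E)\ge1/14$.

Let $\rho_s$ be the mean of $\chi_{f_s}\prod_{b\le M}(1-\chi_{g_b})$ over the prefix of a probe. Averaging over the sampled candidates gives

$$\mathbb E\rho_s\le\max_{a\in[0,1]}a(1-a)^M\le1/M .$$

Call $s$ *good* if $f_s$ is inflated and $\rho_s\le4/M$. Each index is good with probability at least $1/4$. By Markov's inequality for the number of other indices, at least $N/8=2dM$ indices are good with probability at least $1/7$. With probability at least $1/14$, this holds and all the averages $\widehat F(f_s,t)$ and $\widehat F_b(f_s,g_b,t)$ are within $\eta$ of their means. Suppose that this happens and that $\mathcal E$ does not.

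For each $b$, there is then a matrix $A_b$ of rank at most $d$ that is entrywise within $2\eta$ of $[F_b(f_s,g_b,t)]_{s,t}$. The sum $A=\sum_bA_b$ has rank at most $dM$. The indicators in $F_b$ telescope, so

$$\Big|F(f_s,t)-\sum_bF_b(f_s,g_b,t)\Big|\le\rho_s .$$

Hence $|A_{st}-F(f_s,t)|\le6/M$ in every good row $s$. By (11) and Lemma 1, such a row has $|A_{ss}|\ge\gamma-6/M\ge\gamma/2$. For $t\ne s$, it has $|A_{st}|\le6/M+3\eta\le7/M$.

Take the principal submatrix on $R=2dM$ good indices, and rescale its rows to obtain a matrix $A'$ with unit diagonal. Then

$$\|A'\|_F^2\le R+R^2\Big(\frac{14}{\gamma M}\Big)^2<2R .$$

We finish with the standard trace argument (see Alon, 2009). Cauchy–Schwarz on the singular values gives $(\operatorname{tr}A')^2\le\operatorname{rank}(A')\,\|A'\|_F^2$. So $\operatorname{rank}A'>R/2=dM$, a contradiction.

Thus $\zeta\ge1/(14(M+N))\ge2\kappa$, and the round removes an expected fraction at least $\kappa$. If fewer than half of the survivors are inflated, the evaluation argument of Appendix A.6 gives an expected fraction at least $1/32\ge\kappa$. The bounds on events 1–4 of that appendix and its final chain of inequalities now apply. The number of episodes is at most

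$$n_0+J\big(Nm+\lceil2L/\gamma^2\rceil\big)=\widetilde O\big(\gamma^{-12}\log(2|\Pi|/\delta)\big).\qquad∎$$

## Appendix C: Lower bounds

### C.1 Lower bound construction

An observation consists of a *type* $\iota\in[H^2]$ and a *label*. The type is drawn uniformly and independently at every step. For $\theta\in\{0,1\}^{H^2}$, the policy $\pi_\theta$ plays $\theta_\iota$. The class $\Pi$ contains all these policies.

Each MDP is indexed by $\theta$ and a bijection $\Phi:\{0,\dots,H-1\}\times[Q]\to[HQ]$, where $Q=H^24^H$. An action *agrees* if it equals $\theta_\iota$.

The episode begins in a start state with label $0$. Afterwards the hidden state is a counter $c\in\{0,\dots,H-1\}$. An agreeing action sets it to $0$. A disagreeing action increases it by one, up to $H-1$, or sets it to $1$ from the start state. The label is $\Phi(c,\omega)$ for a fresh uniform $\omega\in[Q]$. It determines the hidden state, so the observations form an MDP. The rewards are as follows.

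| Hidden state | Reward |
|---|---|
| start | $1$ |
| $c=0$ | $1$ if the action agrees, otherwise $0$ |
| $1\le c\le H-2$ | $1$ if the action disagrees, otherwise $0$ |
| $c=H-1$ | $0$ |

The policy $\pi_\theta$ earns $H$, so it is optimal. It sends every observation to counter $0$, so its rank is one.

### C.2 Proof of Theorem 2

An episode whose first action disagrees earns at most $H-1$: it loses a reward at its first agreeing action, or else at step $H$. So a $\frac14$-optimal policy agrees at the first step with probability at least $3/4$. Let $E_\theta$ be the event that the output has this property. It depends only on $\theta$ and the output. For the bitwise complement $\bar\theta$, the events $E_\theta$ and $E_{\bar\theta}$ are disjoint.

Suppose that $n\le2^H/25$, and draw $\theta$ and $\Phi$ uniformly. The variables $\omega$ are all distinct, except with probability $(nH)^2/(2Q)<0.001$. Given that they are distinct, each nonzero label reveals $\Phi$ at a new argument. These labels then form a uniform sample without replacement from $[HQ]$, independent of $\theta$, the types and the learner's randomness. Call this conditional experiment *ideal*.

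Couple the ideal experiments for $\theta$ and $\bar\theta$ by using the same types, labels and learner randomness. At a step $h\ge2$ with $c<H-1$, the reward is one exactly when the last two actions both agree or both disagree. This condition is unchanged when $\theta$ is complemented. So the two transcripts coincide unless, in some episode, the first $H-1$ actions all agree or all disagree with $\theta$.

Fix an episode. Since the learner is non-adaptive, its behavior policy is independent of $\theta$. At each step, the type repeats an earlier type of that episode with probability at most $1/H$. If the type is new, its bit of $\theta$ is uniform and independent of the action and of the episode so far. Thus the first $H-1$ actions all agree, or all disagree, with probability at most

$$2\Big(\frac{1+1/H}2\Big)^{H-1}\le4e\,2^{-H}.$$

Over all $n$ episodes, the transcripts differ with probability at most $4e/25<0.44$.

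When the transcripts coincide, at most one of $E_\theta$ and $E_{\bar\theta}$ holds. As $\theta$ and $\bar\theta$ have the same law, $E_\theta$ has probability at most $(1+0.44)/2=0.72$ in the ideal experiment. Its probability in the real experiment is at most $0.721<3/4$. Hence the learner succeeds with probability less than $3/4$ on some MDP of the family. ∎
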